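# A Short Proof of the Error Bound for Frank-Wolfe with Elicited Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the FW-EG algorithm of Hiranandani et al. (2021), which optimizes a concave metric of the confusion matrix by eliciting example weights and post-shifting a class probability model. We give a short proof of its error bound. The proof telescopes along the iterates that the algorithm computes and passes to the true distribution once, at the end. It recovers the original bound in the setting of the original analysis, and it covers every other version of the algorithm under a mild side condition. Examples show that this condition cannot simply be dropped. We also give a short proof of a sharper bound on the elicited weights.

## 1 Introduction

A classifier must often be trained on a large noisy sample, while the metric of interest can be evaluated only on a small clean one. For this problem Hiranandani et al. (2021), henceforth [H], proposed *Frank-Wolfe with Elicited Gradients* (FW-EG). Their main result, Theorem 2 of [H], bounds its regret for smooth concave metrics.

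The proof in [H] introduces population copies of the iterates and their gradients. It shows that these stay close to the computed ones, and that each plug-in classifier nearly maximizes the population linearization. It then invokes a convergence theorem for inexact Frank-Wolfe.

We need neither the second sequence nor the convergence theorem. Along the computed iterates, the sampling errors $\xi^t$ enter linearly. Passing from the last iterate to the true confusion vector of the output brings in the same errors with the opposite sign. What remains is an average of the terms

$$\langle\, \text{gradient at the output}-\text{gradient at step }t,\ \xi^t\,\rangle,$$

and smoothness bounds these directly.

**Contributions:** (i) We prove the error bound for FW-EG from two short lemmas and one telescoping sum (Theorem 2 and Corollary 3). (ii) We prove the bound on the elicited weights without matrix perturbation theory (Theorem 1). (iii) We identify a gap in the original generalization argument, and show that the printed bound can fail if the validation sample is reused or the probes are adaptive (Proposition 4). The proofs of (i) and (ii) do not depend on (iii).

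**Notations:** We write $[m]=\{1,\dots,m\}$ with $m\ge2$, $\Delta_m$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. The notation $O(\cdot)$ hides absolute constants only.

## 2 Problem Setup

**Evaluation Metrics.** Let $D$ be a distribution on $\mathcal X\times[m]$. A classifier $h:\mathcal X\to\Delta_m$ has the diagonal confusion vector

$$c_i[h]=\mathbf E_D[\mathbf 1(y=i)h_i(x)],$$

and $c[h;S]$ denotes its empirical version on a sample $S$. Both are linear in $h$ and have $\ell_1$-norm at most 1. The metric is $\mathcal E^D[h]=\psi(c[h])$, where $\psi:[0,1]^m\to\mathbb R_+$ is known, concave, $Q$-Lipschitz and $\lambda$-smooth:

$$\|\nabla\psi(c)\|\le Q,\qquad \|\nabla\psi(c)-\nabla\psi(c')\|_\infty\le\lambda\|c-c'\|_1 .$$

**Noisy Training Distribution.** The training sample $S^{\rm tr}$ consists of $n^{\rm tr}$ i.i.d. draws from a distribution $\mu$. A model $\hat\eta:\mathcal X\to\Delta_m$, fitted without validation data, estimates $\eta_i(x)=\mathbf P_\mu(y=i\mid x)$. Put

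$$\mathrm{err}=\mathbf E_{x\sim\mu}\|\eta(x)-\hat\eta(x)\|_1 .$$

**Validation Sample.** An independent sample $S^{\rm val}$ consists of $n\ge 2$ i.i.d. draws from $D$. It supplies a sample $S_1$ for elicitation and a sample $S_2$ for tracking the confusion vector. In the *common* version (Algorithm 3 of [H]), $S_1=S_2=S^{\rm val}$. In the *split* version (Algorithm 3\* of [H]), $S_1$ and $S_2$ are the two halves of $S^{\rm val}$.

## 3 Example Weighting and Plug-in Based Algorithms

The algorithms in this section are those of [H].

### 3.1 Eliciting Weight Coefficients

Fix basis functions $\phi^1,\dots,\phi^L:\mathcal X\to[0,1]$. For $\alpha\in\mathbb R^{Lm}$ let $W_i^\alpha(x)=\sum_\ell\alpha_i^\ell\phi^\ell(x)$. Let $\Phi_i^\ell[h]=\mathbf E_\mu[\phi^\ell(x)\mathbf 1(y=i)h_i(x)]$, so that

$$\langle\alpha,\Phi[h]\rangle=\mathbf E_\mu[W_y^\alpha(x)h_y(x)]=\mathbf E_{x\sim\mu}\sum_iW_i^\alpha(x)\eta_i(x)h_i(x).\tag{1}$$

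Write $\hat\Phi$ for the empirical version of $\Phi$ on $S^{\rm tr}$.

Given a linear metric $\beta\in\mathbb R^m$, **ElicitWeights** chooses $Lm$ probing classifiers $h^{\ell,i}$. It returns the solution $\hat\alpha$ of

$$\langle\hat\alpha,\hat\Phi[h^{\ell,i}]\rangle=\langle\beta,c[h^{\ell,i};S_1]\rangle\quad\text{for all }\ell,i,\tag{2}$$

which we abbreviate as $\hat\Sigma\hat\alpha=\hat{\mathcal E}$. A singular system counts as a call with infinite error.

The probes may be closed-form perturbations of a base classifier $\bar h$. Alternatively, they are picked from $\bar{\mathcal H}=\{\tau h+(1-\tau)\bar h:h\in\mathcal H,\ 0\le\tau\le\epsilon\}$, where $\epsilon\le1$, so that for some $\gamma>\omega>0$,

$$\hat\Sigma\text{ has diagonal entries}\ge\gamma\text{ and off-diagonal entries}\le\omega.\tag{3}$$

### 3.2 Iterative Algorithm

Let $f_\alpha$ be the classifier that predicts $\arg\max_iW_i^\alpha(x)\hat\eta_i(x)$, with ties broken in a fixed order. The plug-in method **PI-EW** outputs $f_{\hat\alpha}$.

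**FW-EG** starts from $h^1$ and $c^1$. For $t=1,\dots,T-1$ it computes

$$\beta^t=\nabla\psi(c^t),\qquad\hat\alpha^t=\textbf{ElicitWeights}(\beta^t/Q),\qquad f^t=f_{\hat\alpha^t},\qquad\tilde c^t=c[f^t;S_2],$$

$$h^{t+1}=h^t+\tfrac2{t+1}(f^t-h^t),\qquad c^{t+1}=c^t+\tfrac2{t+1}(\tilde c^t-c^t).$$

Dividing by $Q$ rescales the solution of (2) and does not change $f^t$. For $T\ge2$, the output $\hat h=h^T$ and the last iterate are

$$\hat h=\sum_{t<T}p_tf^t,\qquad c^T=\sum_{t<T}p_t\tilde c^t,\qquad p_t=t\Big/\binom T2.\tag{4}$$

The pseudocode in [H] has an extra pass $t=0$ with step size 2, which only produces the starting point for $t=1$. To include it, we allow any $h^1$ and any $c^1\in[0,1]^m$ with $\|c^1\|_1\le2$.

We call the probes *static* if all calls use the same probes, chosen from $S^{\rm tr}$ alone. The analysis in [H] splits the validation sample (its Appendix B.3) and takes the probes to depend only on the training sample (its Section 5 and Lemma 4). Its pseudocode, however, passes $\bar h=h^t$, so we also treat probes that change arbitrarily between calls.

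## 4 Theoretical Guarantees

We keep the distributional assumption of [H].

**Assumption 1.** For every $\|\beta\|\le1$ there is $\bar\alpha(\beta)\in\mathbb R^{Lm}$ with $\|\bar\alpha(\beta)\|_1\le B$ such that
$$|\langle\bar\alpha(\beta),\Phi[h]\rangle-\langle\beta,c[h]\rangle|\le\nu\quad\text{for all }h.$$

**Theorem 1 (Error bound on elicited weights).** *Suppose Assumption 1 holds. Fix $\|\beta\|\le1$, $\bar h$, a finite $\mathcal H$ and $\delta\in(0,1)$, and let $\Lambda=\log(Lm|\mathcal H|/\delta)$. Suppose the probes are picked from $\bar{\mathcal H}$ using $S^{\rm tr}$ alone and satisfy (3), where*
$$\gamma>2\sqrt2Lm\omega,\qquad n^{\rm tr}\ge\frac{L^2m\Lambda}{(\gamma/2-\sqrt2Lm\omega)^2}.$$
*Then with probability at least $1-\delta$,*
$$\|\hat\alpha-\bar\alpha(\beta)\|\le O\left(\frac{Lm}{\gamma^2}\sqrt{\frac{L\Lambda}{n^{\rm tr}}}+\frac{\sqrt{Lm}}\gamma\Big(\sqrt{\frac{\log(Lm/\delta)}n}+\nu\Big)\right).$$

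This implies Theorem 1 of [H]. That theorem also assumes a lower bound $c>0$ on the metric at the probes, and its validation term is larger by the factor $L\sqrt m/(c\gamma)$.

**Theorem 2 (Error bound for FW-EG).** *Suppose Assumption 1 holds, and let $\hat\kappa=\max_{t<T}\|\hat\alpha^t-\bar\alpha(\beta^t/Q)\|$. Let $d=m$ for the split version with static probes, and $d=Lm$ otherwise. There is an absolute constant $C$ such that, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_h\mathcal E^D[h]-\mathcal E^D[\hat h]\le Q\big(B\,\mathrm{err}+\sqrt L\,\hat\kappa+2\nu\big)+\frac{18\lambda}T+C\min(\lambda,Q)\sqrt{\frac{d\log m+\log(1/\delta)}n}.$$

Bounding $\hat\kappa$ gives the main theorem of [H].

**Corollary 3 (The original bound).** *Suppose Assumption 1 holds, and fix $\delta\in(0,1)$. Suppose that for each linear metric with $\|\beta\|\le1$, ElicitWeights has error at most $\kappa=\kappa(\delta/T,n^{\rm tr},n)$ with probability at least $1-\delta/T$. As in [H], this includes the calls made by FW-EG. Let $B'=B+\sqrt{Lm}\,\kappa$. Then*
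$$\begin{aligned}\sup_h\mathcal E^D[h]-\mathcal E^D[\hat h]\le{}&2QB'\,\mathrm{err}+4Q\sqrt{Lm}\,\kappa+4Q\nu\\&+O\left(\lambda m\sqrt{\frac{m\log m\log n+\log(m/\delta)}n}+\frac\lambda T\right)\end{aligned}\tag{5}$$
*holds:*

*(a) with probability at least $1-\delta$ for the split version with static probes, for all $L$ and $\kappa$;*

*(b) with probability at least $1-\delta-\delta/n$ for either version and any probes, provided that $L\le m^2\log n$ or $\kappa\ge C\sqrt{\log m/n}$.*

Part (a) is the theorem of [H] in the setting of its analysis. Part (b) covers the pseudocode as printed. In particular, it applies for every $L$ when $\kappa$ is the bound in Theorem 1, with a large enough absolute constant. If $O(\cdot)$ in (5) is allowed to depend on $L$, Theorem 2 shows that (b) needs no proviso.

With absolute constants, some proviso is necessary. Lemma 8 of [H] is uniform only over plug-in classifiers whose weights are constant in $x$, but it is applied to the classifiers $f_\alpha$. When $L$ is large, these can overfit.

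**Proposition 4.** *There are instances satisfying the hypotheses of Corollary 3, with $m=2$ and bounded $Q,\lambda,B$, for which the right side of (5) tends to 0 as $n\to\infty$, while the left side exceeds $1/5$ with probability greater than $2\delta$. This occurs (i) for the common version with static probes, and (ii) for the split version with probes that depend on the gradients seen so far.*

Appendix A contains the proofs of the upper bounds, and Appendix B contains the examples.

## 5 Related Work

**Methods for concave metrics.** The proof in [H] adapts that of Narasimhan et al. (2015). Narasimhan et al. (2024) and Schultheis et al. (2024) prove analogous Frank-Wolfe bounds without elicited weights. Telescoping the smoothness inequality is the standard analysis of Frank-Wolfe (Jaggi, 2013; Freund and Grigas, 2016).

The closest argument to ours is for an online algorithm. Kotłowski et al. (2024) bound the metric along its empirical trajectory. Kotłowski et al. (2026) convert this to a population bound, at a cost proportional to the Lipschitz constant. We take the two steps in the same order. Their algorithm sees a fresh example in each round and has no distribution shift, so their bounds do not apply to FW-EG. The cancellation in (8) below is what gives the factor $\lambda$ required by (5).

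**Plug-in classifiers.** Lemma 5 is a weighted form of the classical plug-in comparison (Devroye et al., 1996, Chapter 2), and shortens Lemma 7 of [H]. The counting in Lemma 6 is the usual one for multiclass linear predictors (see Daniely et al., 2011).

**Methods for distribution shift.** To prove Theorem 1, we evaluate the empirical linear system at the true coefficients. This device is also used to estimate label-shift weights (Azizzadenesheli et al., 2019; Azizzadenesheli, 2020).

## 6 Conclusion and Discussion

The error bound for FW-EG follows from a pointwise comparison of scores, a count of sign patterns, and a telescoping sum. The argument also shows where the number of basis functions enters the sampling error. Our examples use very large $L$ and specially chosen probes. We do not know whether the proviso in Corollary 3(b) is needed for the closed-form probes.

## Appendix A. Proofs

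Besides Hoeffding's inequality, we use two textbook facts (Anthony and Bartlett, 1999, Chapters 3–4).

- **(F1)** For $K\ge d$, the truth values of $K$ inequalities $\langle a_k,\alpha\rangle>0$ take at most $(eK/d)^d$ patterns as $\alpha$ ranges over a vector space of dimension at most $d$.
- **(F2)** Given $N$ i.i.d. points and a family of sets of VC dimension at most $v\ge1$, with probability at least $1-\delta$ all empirical frequencies are within $O\big(\sqrt{(v+\log(1/\delta))/N}\big)$ of the probabilities.

### A.1 Proof of Theorem 1

Write $k=Lm$, $\bar\alpha=\bar\alpha(\beta)$, $E=\|\hat\alpha-\bar\alpha\|$ and $\sigma=\gamma-k\omega\ge\gamma/2$. The off-diagonal part of $\hat\Sigma$ has entries in $[0,\omega]$, so its norm is at most $k\omega$. Hence $\|\hat\Sigma v\|\ge\sigma\|v\|$ for all $v$. The entries of $\hat{\mathcal E}$ lie in $[-1,1]$, so

$$\sigma E\le\|\hat{\mathcal E}-\hat\Sigma\bar\alpha\|,\qquad\|\bar\alpha\|\le\|\hat\alpha\|+E\le\sqrt k/\sigma+E.$$

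The entry of $\hat{\mathcal E}-\hat\Sigma\bar\alpha$ at a probe $h$ is the mean of $\beta_yh_y(x)$ on $S_1$ minus the mean of $W_y^{\bar\alpha}(x)h_y(x)$ on $S^{\rm tr}$. By Assumption 1, the corresponding population means differ by at most $\nu$. By Hoeffding's inequality, each of the following holds with probability at least $1-\delta/2$.

- At all $k$ probes, the first mean deviates by at most $s=O(\sqrt{\log(k/\delta)/n})$. Here we use that the probes are independent of $S_1$.
- On $\mathcal H\cup\{\bar h\}$, and so on $\bar{\mathcal H}$ by linearity, the second mean deviates by at most $r\|\bar\alpha\|$, where $r=\sqrt{3L\Lambda/n^{\rm tr}}$. Indeed, its summands lie in $[-\sqrt L\|\bar\alpha^-\|,\sqrt L\|\bar\alpha^+\|]$, where $\bar\alpha^\pm$ are the positive and negative parts. This interval has length at most $\sqrt{2L}\|\bar\alpha\|$, and $\log(4(|\mathcal H|+1)/\delta)\le3\Lambda$.

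Therefore

$$\sigma E\le\sqrt k\,\big(\nu+s+r\sqrt k/\sigma+rE\big).$$

The condition on $n^{\rm tr}$ gives $\sqrt k\,r\le\frac{\sqrt3}2\sigma$. Moving the last term to the left yields $E=O\big(kr/\gamma^2+\sqrt k(s+\nu)/\gamma\big)$. ∎

The size of $\mathcal H$ enters only through the second union bound. Any uniform deviation bound for $\mathcal H$ can take its place, with the corresponding condition on $n^{\rm tr}$.

### A.2 Error Bound for PI-EW

**Lemma 5 (Plug-in comparison).** *Under Assumption 1, for all $\|\beta\|\le1$, all $\alpha$ and all $h$,*
$$\langle\beta,c[h]-c[f_\alpha]\rangle\le B\,\mathrm{err}+\sqrt L\,\|\alpha-\bar\alpha(\beta)\|+2\nu.$$

*Proof.* Write $\bar\alpha=\bar\alpha(\beta)$. At a point $x$, let $s_i=W_i^{\bar\alpha}\eta_i$ and $\hat s_i=W_i^\alpha\hat\eta_i$. Since $f_\alpha(x)$ maximizes $\langle\hat s,\cdot\rangle$ over $\Delta_m$,

$$\langle s,h-f_\alpha\rangle\le\langle s-\hat s,h-f_\alpha\rangle\le\|s-\hat s\|_1\le\sum_i\Big(|W_i^{\bar\alpha}|\,|\eta_i-\hat\eta_i|+|W_i^{\bar\alpha-\alpha}|\,\hat\eta_i\Big).$$

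Here $|W_i^{\bar\alpha}|\le B$, and $|W_i^{\bar\alpha-\alpha}|\le\sqrt L\|\alpha-\bar\alpha\|$ by Cauchy–Schwarz. Average over $x\sim\mu$, and apply (1) and Assumption 1 to $h$ and to $f_\alpha$. ∎

### A.3 Proof of Theorem 2

The next lemma is the only probabilistic step.

**Lemma 6 (Generalization bound).** *Let $d\ge m$, and let $V\subseteq\mathbb R^{Lm}$ be a subspace of dimension at most $d$, with $(V,\hat\eta)$ independent of $S_2$. With probability at least $1-\delta$,*
$$\sup_{\alpha\in V}\|c[f_\alpha;S_2]-c[f_\alpha]\|_1\le O\left(\sqrt{\frac{d\log m+\log(1/\delta)}n}\right).$$

*Proof.* Separate the positive and negative coordinates. The left side is then at most twice the largest deviation between frequency and probability over the sets

$$\{(x,y):y\in J,\ f_\alpha\text{ predicts }y\text{ at }x\},\qquad J\subseteq[m],\ \alpha\in V.$$

Membership of $(x,y)$ is decided by $J$ and by $m-1$ score comparisons. Each comparison is a strict homogeneous linear inequality in $\alpha$, or the negation of one. If $N\ge d$ points are shattered, (F1) gives $2^N\le2^m(eNm/d)^d$. Thus $2^{N/d}\le2em\,N/d$, and $N=O(d\log m)$. Now apply (F2), with $|S_2|\ge n/3$. ∎

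*Proof of Theorem 2.* Fix a classifier $h$. Put $R=Q(B\,\mathrm{err}+\sqrt L\hat\kappa+2\nu)$ and $\xi^t=\tilde c^t-c[f^t]$. Concavity and Lemma 5 give

$$\psi(c[h])\le\psi(c^t)+\langle\beta^t,c[h]-c^t\rangle\le\psi(c^t)+\langle\beta^t,\tilde c^t-c^t\rangle-\langle\beta^t,\xi^t\rangle+R.\tag{6}$$

Smoothness and $\|\tilde c^t-c^t\|_1\le3$ give

$$\tfrac2{t+1}\langle\beta^t,\tilde c^t-c^t\rangle\le\psi(c^{t+1})-\psi(c^t)+\tfrac{18\lambda}{(t+1)^2}.\tag{7}$$

Add $t$ times (6) to $\binom{t+1}2$ times (7):

$$t\,\psi(c[h])\le\tbinom{t+1}2\psi(c^{t+1})-\tbinom t2\psi(c^t)+9\lambda+t\big(R-\langle\beta^t,\xi^t\rangle\big).$$

Sum over $1\le t<T$ and divide by $\binom T2$:

$$\psi(c[h])\le\psi(c^T)+\frac{18\lambda}T+R-\sum_tp_t\langle\beta^t,\xi^t\rangle.$$

By (4), $c^T=c[\hat h]+\sum_tp_t\xi^t$. With $g=\nabla\psi(c[\hat h])$, concavity gives $\psi(c^T)\le\psi(c[\hat h])+\sum_tp_t\langle g,\xi^t\rangle$. Hence

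$$\mathcal E^D[h]-\mathcal E^D[\hat h]\le R+\frac{18\lambda}T+\sum_tp_t\langle g-\beta^t,\xi^t\rangle.\tag{8}$$

Since $\|g-\beta^t\|_\infty\le\min(3\lambda,2Q)$, it remains to bound $\max_t\|\xi^t\|_1$. Lemma 6 does this with $V=\mathbb R^{Lm}$. In the split version with static probes, (2) gives $\hat\alpha=A\beta$ for a single $Lm\times m$ matrix $A$ determined by $(S^{\rm tr},S_1)$. In that case take $V$ to be the range of $A$. ∎

### A.4 Proof of Corollary 3

By a union bound, $\hat\kappa\le\kappa$ except with probability $\delta-\delta/T$.

**Part (b).** Apply Theorem 2 with $\delta/n$ in place of $\delta$. Its last term is at most

$$C\min(\lambda,Q)\sqrt{Lm\log m/n}+C\lambda\sqrt{\log(n/\delta)/n}.$$

The second summand lies within the $O(\cdot)$ term of (5), and so does the first if $L\le m^2\log n$. If instead $\kappa\ge C\sqrt{\log m/n}$, the first summand is at most $Q\sqrt{Lm}\,\kappa$.

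**Part (a).** Here $d=m$, so the same argument gives (5) with no proviso. It remains only to obtain confidence exactly $1-\delta$. For $T<2m$, apply Theorem 2 with $\delta/T$.

For $T\ge2m$, write $\hat\alpha=A\beta$ as above. Let $G$ be the set of matrices with error at most $\kappa$ on all $m$ coordinate vectors. Then $\mathbf P(A\in G)\ge1-\delta/2>1/2$. For any fixed $\|\beta\|\le1$, the error on $\beta$ is also at most $\kappa$ with probability greater than $1/2$. So some $A'\in G$ has error at most $\kappa$ on $\beta$, and every $A\in G$ satisfies

$$\|A\beta-\bar\alpha(\beta)\|\le\|(A-A')\beta\|+\kappa\le2\kappa\|\beta\|_1+\kappa\le3\sqrt m\,\kappa.$$

Thus $\hat\kappa\le3\sqrt m\,\kappa$ whenever $A\in G$. Apply Theorem 2 with $\delta/2$. ∎

For $T\ge2m$, part (a) uses the elicitation hypothesis only for metrics fixed in advance.

## Appendix B. Necessity of a Side Condition

We prove Proposition 4. The two examples share the following construction.

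**Distributions.** Let $n$ be a large multiple of 4, and set $L=n^2$, $T=n^9$, $\delta=n^{-2}$ and $\rho=1/n$. An instance is $x=(k,z)$, and we call $k$ its cluster. Under both distributions, $(k,y)$ is uniform on $[L]\times[2]$. Under $D$, $z=0$. Under $\mu$, independently of $(k,y)$, we set $z=y$ with probability $\rho$ and $z=0$ otherwise.

Take $\hat\eta=\eta$ and $\phi^\ell=(1+\mathbf 1(k=\ell))/2$. Assumption 1 holds with $\bar\alpha_i^\ell=2\beta_i/(L+1)$, $B=3$ and $\nu=\rho$. Take $\epsilon=1$, and let $\mathcal H$ contain the probes below. We choose $n^{\rm tr}$ last, so that with probability at least $1-\delta/(2T)$ the training frequencies are as close to $\mu$ as required.

**Accuracy.** Let $w_{k,i}$ be the elicited weight of class $i$ on cluster $k$, and let $\hat p_i$ be the frequency of label $i$ in $S_1$. In both examples we show that

$$w_{k,i}=\beta_i\hat p_i/Z+O(n^{-4})\quad\text{for all }\|\beta\|\le1,\qquad\text{where }Z=\tfrac12+O(1/n).\tag{9}$$

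Since $w_{\cdot,i}=\frac12(I+\mathbf 1\mathbf 1^\top)\hat\alpha_i$ and $\|\bar\alpha\|\le2/\sqrt L$, this gives

$$\sqrt L\|\hat\alpha-\bar\alpha\|\le2\max_i|\hat p_i/Z-1|+O(n^{-2}).$$

By Hoeffding's inequality, the elicitation hypothesis holds with $\sqrt L\kappa=O(\sqrt{\log n/n})$.

**Metric.** Let $\psi(c)=1+(1+s)c_1+c_2-(c_1-c_2)^2$ with $0\le s\le1/n$, and start from the uniformly random classifier. The right side of (5) tends to 0. A classifier that predicts 1 with probability $P$ under $D$ has regret at least $(P-\frac12)^2-s$.

Let $\Omega$ be the event that both halves of $S^{\rm val}$ have balanced labels and all validation points lie in different clusters. Then $\mathbf P(\Omega)\ge(n^{-1/2})^2/2$, which exceeds $3\delta$. It suffices to establish (9) and to show that the output has $P\to1$ on $\Omega$.

### B.1 Common Sample, Static Probes

Let $j$ denote the class other than $i$. The probe $h^{\ell,i}$ predicts $i$, with two exceptions in clusters $k\ne\ell$: it predicts $j$ if $z=i$, and it predicts $j$ with a small probability $\theta$ if $z=0$. Put $a=(1-\rho)(1-\theta)$ and $b=(1-\rho)\theta$. The population version of $\hat\Sigma$ has diagonal entries $(2+(L-1)a)/(4L)$ and off-diagonal entries at most $(1+La)/(4L)$. So (3) holds for suitable $\gamma>\omega$.

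Let $q_{k,i}$ be $\beta_i$ times the validation frequency of $(k,i)$. With the population matrix, (2) reads

$$\frac1{2L}\Big(w_{\ell,i}+\sum_{k\ne\ell}(aw_{k,i}+bw_{k,j})\Big)=q_{\ell,i}+\sum_{k\ne\ell}\big((1-\theta)q_{k,i}+\theta q_{k,j}\big).$$

At $\theta=0$ the unique solution is $\beta_i\hat p_i/Z$, with $Z=(1+(L-1)(1-\rho))/(2L)$. By continuity, (9) holds for small $\theta>0$.

Put $v_k=w_{k,1}-w_{k,2}$ and $r_k=q_{k,1}-q_{k,2}$. On $\Omega$, for $\beta=(1,1)$, we have $\sum_kr_k=0$. Subtract the equation for $i=2$ from that for $i=1$. Summing over $\ell$ gives $\sum_kv_k=0$, and then

$$(1-a+b)\,v_\ell=4L\theta\,r_\ell .$$

For $\beta=(1,0)$, (9) gives $v_\ell>0$ for all $\ell$. By linearity, for $\beta=(1+s,1)$ with $s>0$ small enough, $v_\ell<0$ on the $n/2$ clusters containing a validation point of label 2, and $v_\ell>0$ elsewhere. There are finitely many validation configurations, so these strict inequalities and (9) persist for $\hat\Sigma$ close enough to the population matrix.

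The resulting plug-in classifier has empirical confusion vector $(\frac12,\frac12)$. Hence all iterates satisfy $c_1^t=c_2^t$, and every gradient is $(1+s,1)$. The output is this same classifier, with $P=1-n/(2L)\to1$.

### B.2 Split Sample, Adaptive Probes

Take $s=0$. The probe $h^{\ell,i}$ predicts $i$ unless $z=i$, in which case it predicts $i$ with probability $q_{\ell,i}\mathbf 1(k=\ell)$. Let $\pi_{k,i}$ and $\pi'_{k,i}$ be the training frequencies of $(k,z,y)=(k,0,i)$ and $(k,i,i)$. Then (2) is the nonsingular system

$$\sum_k\pi_{k,i}w_{k,i}+q_{\ell,i}\pi'_{\ell,i}w_{\ell,i}=\beta_i\hat p_i.$$

Given any numbers $u_{k,i}\in[1,1+n^{-4}]$, set

$$Z=\frac{1-\rho}2+\frac\rho{4L},\qquad q_{\ell,i}=\frac{Z-\sum_k\pi_{k,i}u_{k,i}}{\pi'_{\ell,i}u_{\ell,i}}=\frac12+O(1/n).$$

The diagonal entries of $\hat\Sigma$ exceed all the others by at least $(\frac18-o(1))\rho/L$, so (3) holds. The solution is $w_{k,i}=\beta_i\hat p_iu_{k,i}/Z$, which gives (9).

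Work on $\Omega$. Let $\chi_t=c_1^t-c_2^t$, and let $P_t$ be the fraction of $S_2$ that $f^t$ labels 1. Then

$$\beta^t=(1-2\chi_t,\,1+2\chi_t),\qquad\chi_{t+1}=\tfrac{t-1}{t+1}\chi_t+\tfrac2{t+1}\big(P_t-\tfrac12\big).$$

So successive gradients reveal $P_t$. Moreover, whenever $|\chi_t|\le n^{-5}$, the choice of $u$ can impose any labeling of the clusters. Choose the probes in three phases.

1. For $t<n^8$, take $u\equiv1$. Then $P_t\in\{0,1\}$ and $\chi_t(P_t-\frac12)\le0$. By induction, $|\chi_{t+1}|\le1/(t+1)$.
2. In the next $L$ rounds, give label 1 to one cluster at a time. Throughout, $|\chi_t|\le(L+1)n^{-8}\le n^{-5}$. The gradients reveal which clusters meet $S_2$.
3. From then on, give label 2 to half of those clusters and label 1 to all other clusters. Now $P_t=\frac12$, so $|\chi_t|$ does not increase.

By (4), the first two phases have total weight $O(n^{-2})$ in $\hat h$. Hence $P\to1$. ∎
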